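# Sample-efficient learning of latent bits ends at the decoding threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucas and Krotov showed that a thresholded Dense Associative Memory learns a random low-density parity-check code from $O(\log n)$ codewords, even when an arbitrary small fraction of the bits is latent. We determine how much noise this guarantee can tolerate, for any learning algorithm. Suppose each observed bit is flipped with probability $p$. Below the maximum-likelihood decoding threshold of the code, $\Theta(\log n)$ samples recover every latent bit and every check. Above that threshold, the optimal number of samples is $\exp(n^{\theta+o(1)})$. Here $\theta=\ln(m-1)/\ln[(m-1)(\Delta-1)]$, and the result holds for all bit degrees $\Delta$ and check weights $m$ with $5\le\Delta<m$. We also find the optimal learning curve in the hard phase: learning all but $n^{1-s}$ constraints takes $\exp(n^{s\theta+o(1)})$ samples. The lower bounds are information-theoretic.

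## 1 Introduction

Latent variables can turn complicated correlations into simple local rules. Lucas and Krotov [1] recently gave a solvable model of how such variables are discovered. They train a thresholded Dense Associative Memory [2], or TDenseAM, on random codewords of a random low-density parity-check (LDPC) code. Up to $\gamma n$ bits are hidden, in arbitrary positions. Their learner finds a latent bit next to the observed ones, computes its value in every sample, and repeats. In this way $O(\log n)$ samples expose latent bits buried $\log n$ layers deep. They expect, without proof, that their models also learn from logarithmically many independently corrupted samples.

Noise alone is indeed harmless. With no latent bits, each check leaves a correlation of constant size at any flip rate $p<1/2$. Hence $O(\log n)$ samples identify the code, even when no individual sample can be decoded.

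We show that noise and latent bits together produce a sharp transition, located exactly at the decoding threshold. Below it, the guarantee of [1] survives once a decoding step is added to the learner. Above it, every learner needs stretched-exponentially many samples, and polynomially many samples leave $n^{1-o(1)}$ constraints wrong. In that phase a TDenseAM of very high order, which introduces no latent variables at all, attains the optimal exponent.

Several earlier results are related. Cluzeau and Tillich [3] proved that logarithmically many noisy codewords are necessary and sufficient for a fully observed LDPC code. The closest analogue of our transition is in phylogeny, where the cost of learning a latent tree changes from logarithmic to polynomial at the reconstruction threshold [4,5]; Mossel [6] connected such models to deep learning. Here the jump is much larger, and its location is set by global decodability.

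Latent graphical models can be computationally hard to learn because they encode noisy parities [7]. It is also easy to design a statistically hard example, by computing one long parity with a tree of latent bits. Our lower bound instead concerns typical codes from the ensemble for which [1] proves a positive result. Kumar et al. [8] also relate learnability to decoding. They study the noisy distribution under local statistical queries, and their hardness lies on the low-noise side.

The proofs use weight enumerators and entropy derivatives from coding theory [9,10], the pinning argument of [11], and a comparison with erasure channels of the kind used in [12]. Lemma C.3 adapts the random-matching argument of Gavinsky et al. [13].

## 2 Basics of noisy codes with latent bits

Fix $5\le\Delta<m$, and write
$$d=\Delta-1,\qquad b=m-1,\qquad \theta=\frac{\ln b}{\ln (bd)}\in\left(\tfrac12,1\right).$$
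Let $H$ be a uniformly random binary matrix with $n$ columns of weight $\Delta$ and $M=\Delta n/m$ rows of weight $m$. Its rows are the *checks*, sums of checks are *dual words*, and the code is $\mathcal C=\ker H$. The Tanner graph joins each check to its bits.

An adversary sees $H$ and chooses a latent set $L$ with $|L|\le\gamma n$. The learner receives $P$ independent samples $y^1,\dots,y^P$. Each is a uniform codeword with the bits in $L$ deleted and the others flipped independently with probability $p$. The learner knows the parameters and which coordinates are observed. Its target is $\mathcal C_{\rm obs}$, the restriction of $\mathcal C$ to those coordinates.

We measure the error of an output subspace by the metric
$$\operatorname{dist}(\widehat{\mathcal C},\mathcal C_{\rm obs})=\dim(\widehat{\mathcal C}+\mathcal C_{\rm obs})-\dim(\widehat{\mathcal C}\cap\mathcal C_{\rm obs}).$$
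This counts missing and spurious constraints. Let $P_*(\mathcal E)$ be the least $P$ for which some learner, against every adversary, has error less than $\mathcal E$ with probability at least $1/2$. The probability includes the choice of $H$. Exact learning corresponds to $\mathcal E=1$.

The *decoding threshold* $p_{\rm c}=p_{\rm c}(n)$ refers to the ordinary setting in which $H$ is known and nothing is hidden. It is the smallest flip rate at which maximum-likelihood decoding of one codeword fails with probability $1/2$, averaged over $H$. It is bounded away from zero and is asymptotically at most the Shannon limit (Lemma A.4).

A TDenseAM of order $W$ computes
$$T_I=\frac1P\sum_{\nu=1}^P(-1)^{\sum_{i\in I}y_i^\nu},\qquad |I|\le W,$$
and keeps the couplings with $|T_I|>a$. The mean of $T_I$ is $(1-2p)^{|I|}$ if $I$ is a dual word, and zero otherwise. By Hoeffding's inequality, the choice
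$$a=\tfrac12(1-2p)^W,\qquad P\ge 16\,a^{-2}W\ln n \tag{2.1}$$
puts every $T_I$ within $a/2$ of its mean with high probability. The surviving couplings are then exactly the observed dual words of weight at most $W$.

## 3 Learning from corrupted codewords

Our main result is the following.

**Theorem 3.1.** Fix $5\le\Delta<m$ and $\epsilon>0$. For every sufficiently small constant $\gamma>0$:

**(a)** If $0\le p\le p_{\rm c}-\epsilon$, then $P_*(1)=\Theta(\log n)$. With this many samples one can recover the whole Tanner graph, up to the names of the checks and latent bits.

**(b)** If $p_{\rm c}+\epsilon\le p\le\frac12-\epsilon$, then for every fixed $0<s\le1$,
$$P_*(n^{1-s})=\exp\!\left(n^{s\theta+o(1)}\right).$$
In particular, exact learning takes $\exp(n^{\theta+o(1)})$ samples.

Part (a) is Theorem B.1. Part (b) combines Theorems B.2 and C.4. The rest of the main text explains the ideas informally.

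The noise needed for hardness can be small. For $(\Delta,m)=(6,12)$, a flip rate of $12\%$ suffices and $\theta\approx0.60$. For $(6,1000)$, a flip rate of $0.05\%$ suffices and $\theta\approx0.81$.

Below $p_{\rm c}$, the danger is that errors accumulate as latent bits are computed from other latent bits. We avoid this by first learning the fully observed checks and using them to decode the samples approximately. Expansion then guarantees that some undiscovered bit is a sum of bits that can be decoded exactly. Its values are filled in without error on most samples, and the process continues.

Above $p_{\rm c}$, one can still use raw correlations. Suppose the latent set is a tree with $r$ layers of bits. It has about $(bd)^r$ bits. To express its root through observed bits, we choose one check below each bit, and then need all $b$ other bits of that check. The resulting parity has weight $b^r\approx|L|^\theta$, so its correlation is $\exp(-\Theta(|L|^\theta))$. We prove that no latent set in a random code is substantially worse than this tree.

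## 4 Hiding latent variables

For the lower bound, the adversary hides a ball around some checks, and we show that rewiring those checks is almost undetectable. A bound on individual correlations is not enough. Exponentially many dual words cross the ball, and below $p_{\rm c}$ they jointly reveal its center.

The first step is to follow uncertainty inward. If the bits in one layer independently have mean-square uncertainty $\mu$, the next layer has uncertainty at least
$$f(\mu)=\left[1-(1-\mu)^b\right]^d. \tag{4.1}$$
This map has stable fixed points $0$ and $1$, separated by an unstable fixed point $\mu_0$. We show that the uncertainty outside the ball jumps past $\mu_0$ as soon as decoding fails. A bounded number of layers then brings the entropy per variable close to its maximum.

This argument has only constant precision, whereas we need precision $\exp(-n^{\theta-o(1)})$ for variables that are correlated through the rest of the code. The second step therefore treats each random layer of checks as a randomness extractor. The entropy deficit shrinks doubly exponentially, and after $O(\log\log n)$ layers it is smaller than the weight of any dual word that reaches the center. A single Fourier estimate then finishes the proof.

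## 5 Outlook

In this model, deep latent structure is cheap to learn precisely when individual examples can be denoised. Two questions remain. Our learner below $p_{\rm c}$ is not computationally efficient, and the noise tolerance of polynomial-time learners may be smaller. Also, the latent set is adversarial, as in the guarantee of [1]. A sparse random latent set has much shallower components and should be easier.

## A Review of random codes

### A.1 Basic definitions

We identify sets with binary vectors, and write "whp" for "with probability $1-o(1)$". Constants may depend on $\Delta$ and $m$.

In the *configuration model*, each bit has $\Delta$ sockets, each check has $m$, and the two sides are matched uniformly. Conditioning on no repeated edges gives our ensemble. That event has probability bounded away from zero [15], so whp statements transfer to our ensemble.

Let $\mathsf S$ denote Shannon entropy in nats and $h$ the binary entropy. If a bit $z$ has conditional bias $r=\mathbb E[(-1)^z\mid\mathcal I]$, put $\operatorname{mmse}(z\mid\mathcal I)=\mathbb E[1-r^2]$. This quantity cannot increase when information is added. It equals twice the probability that two conditionally independent copies of $z$ differ. We will use
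$$h\!\left(\frac{1-r}2\right)=\sum_{k\ge1}\frac{1-r^{2k}}{2k(2k-1)}\ge(1-r^2)\ln2, \tag{A.1}$$
where the inequality is strict for $0<|r|<1$.

### A.2 Expansion

The *excess* of a graph is its number of edges minus its number of vertices. A check is *private* for a set $S$ of bits if exactly one edge joins it to $S$.

**Lemma A.1.** There are constants $\gamma_0>0$ and, for each $\rho>0$, $\gamma(\rho)>0$, such that each of the following holds whp.

(i) Every subgraph with $v\le\gamma(\rho)n$ vertices has excess at most $\rho v$.

(ii) Every nonempty set $S$ of at most $\gamma_0n$ bits has more than $2|S|$ private checks. Moreover, some $i\in S$ has three private checks that pairwise intersect only in $i$.

(iii) The nonzero dual words of weight at most $m$ are the checks. All other nonzero dual words of weight at most $2b$ are sums of two checks. No nonempty set of at most six checks sums to zero.

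Part (i) and the first assertion of (ii) also hold in the configuration model. By (ii), the minimum distance exceeds $\gamma_0n$.

*Proof.* (i) The expected number of violating $v$-sets is at most
$$\binom{2n}{v}2^{mv}(mv/n)^{(1+\rho)v}\le[C(v/n)^\rho]^v.$$
For small $\gamma(\rho)$, the sum over $v\le\gamma(\rho)n$ is $o(1)$.

(ii) Take $\rho=1/(10m)$ and $\gamma_0=\min\{\gamma(\rho),1/2\}/(m+1)$. Suppose $S$ has $u$ private checks. The subgraph formed by $S$ and its checks has excess at least $(\Delta/2-1)|S|-u/2$. By (i), any subgraph with at most $(m+1)|S|$ vertices has excess less than $|S|/2$. Hence $u>2|S|$.

No subgraph with fewer than $10m$ vertices has positive excess. So among the checks at any bit, at most one pair shares a second bit. If the second assertion fails, every bit of $S$ therefore has at most three private checks. Each of the $q$ bits with exactly three has two that share a bit outside $S$. Adding these shared bits raises the excess by at least $q$. Since $u\le2|S|+q$, the excess becomes at least $|S|/2$, a contradiction.

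(iii) The same count shows that a set $R$ of at most $\gamma_0n$ checks covers at least $(m-9/4)|R|$ bits exactly once. This proves the claims for such $R$. If the complement of $R$ is that small, then $R$ has the same sum as its complement when $\Delta$ is even, and a sum of weight at least $n/2$ when $\Delta$ is odd.

For the remaining sets write $|R|=\sigma M$. The bit sockets matched to $R$ form a uniform subset of density $\sigma$. At most $e^{dnh(\sigma)}$ such subsets have a prescribed parity at every bit. Indeed, a uniform member of that family is determined by the first $d$ sockets of each bit, whose average occupation probability is $\sigma$ by symmetry; now use subadditivity of entropy. The expected number of these $R$ whose sum has weight at most $2b$ is thus at most
$$n^{O(1)}\exp\left[n h(\sigma)(\Delta/m+d-\Delta)\right]=e^{-\Omega(n)}.\qquad\square$$

### A.3 Entropy and the decoding threshold

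**Lemma A.2.** Let $\xi\in\mathbb F_2^n$ have independent coordinates, with means in $[p_0,1/2]$ for a constant $p_0>0$. Fix $\kappa>0$.

(i) For linear maps $A,B$, the random variable $-\ln\mathbb P(A\xi\mid B\xi)$ is within $\kappa n$ of $\mathsf S(A\xi\mid B\xi)$, except with probability $e^{-\Omega(n)}$.

(ii) Suppose $A,B$ depend on a uniform matching of $O(n)$ sockets, and exchanging two partners changes at most two rows. Then $\mathsf S(A\xi\mid B\xi)$ is within $\kappa n$ of its mean, except with probability $e^{-\Omega(n)}$.

*Proof.* Flipping one coordinate changes each of $\ln\mathbb P(A\xi,B\xi)$ and $\ln\mathbb P(B\xi)$ by at most $\ln(1/p_0)$. Changing two rows changes the entropies by $O(1)$. Apply the Azuma–Hoeffding inequality. $\square$

For a matrix $A$ and independent noise $\xi$ of rate $p$, let $\mathsf S_A(p)=\mathsf S(\xi\mid A\xi)$. Let $\xi'$ be a fresh draw from the law of $\xi$ given $A\xi$.

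**Lemma A.3.** For $0\le p<p'<1/2$,
$$\mathsf S_A(p')-\mathsf S_A(p)\ge4(1-2p')(p'-p)\,\mathbb E_p|\xi+\xi'|.$$

*Proof.* Let $x$ be uniform in $\ker A$ and let $y=x+\xi$, so that $\mathsf S_A=\mathsf S(x\mid y)$. Give coordinate $i$ its own rate $p_i$. If $r$ is the bias of $x_i$ given $y_{\ne i}$, then (A.1) gives
$$\mathsf S(x\mid y)=\mathsf S(x\mid y_{\ne i})-\mathbb E\sum_{k\ge1}\frac{(1-2p_i)^{2k}(1-r^{2k})}{2k(2k-1)}.$$
The derivative in $p_i$ is at least $2(1-2p_i)\operatorname{mmse}(x_i\mid y)=4(1-2p_i)\mathbb P(\xi_i\ne\xi_i')$. The mmse is nondecreasing in the noise. Sum over $i$ and integrate. $\square$

**Lemma A.4.** For large $n$ we have $p_{\rm c}\ge\gamma_0/3$ and $h(p_{\rm c})\le(\Delta/m)\ln2+o(1)$. Whp $\mathsf S_H(p_{\rm c})=o(n)$. For each small $\epsilon>0$ there is $c_0>0$ such that whp $\mathsf S_H(p_{\rm c}+\epsilon)\ge c_0n$. The entropy statements also hold in the configuration model.

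*Proof.* The first claim follows from the minimum distance. By Lemma A.2, $\mathsf S_H/n$ concentrates around the same value in both ensembles.

Any decoder succeeds with probability at most $e^{-\kappa n}+\mathbb P[\mathbb P(\xi\mid H\xi)\ge e^{-\kappa n}]$. This tends to zero if $\mathbb E\mathsf S_H\ge2\kappa n$. Hence $\mathsf S_H(p_{\rm c})=o(n)$ whp. The bound on $h(p_{\rm c})$ follows from $\mathsf S_H(p)\ge nh(p)-M\ln2$.

At $p_{\rm c}$, posterior sampling fails with probability at least $1/2$. Thus $\mathbb E|\xi+\xi'|\ge(1/2-o(1))\gamma_0n$, and Lemma A.3 gives the last claim. $\square$

## B Learning latent variables

### B.1 Below the threshold

**Theorem B.1.** Part (a) of Theorem 3.1 holds, with success probability $1-o(1)$.

*Proof.* The lower bound is a counting argument, as in [3]. Take $L=\emptyset$. By Lemma A.1(iii), whp the code determines its set of checks. Any given set of checks has probability $O\big(M!\,m!^M\Delta!^n/(\Delta n)!\big)=e^{-\Omega(n\log n)}$. There are only $2^{nP}$ data sets, so $P=\Omega(\log n)$ is necessary.

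For the upper bound, fix a graph satisfying Lemmas A.1 and A.4, and any $L$. Assume $\gamma\le\gamma_0/\Delta$, and use (2.1) with $W=2b$. Imagine completing each sample with the exact values of its latent bits. Whp all correlations of order at most $2b$ in these completed data are within $a/2$ of their means. Thresholding then identifies the dual words correctly, even if fewer than $aP/4$ samples are altered arbitrarily.

**Approximate decoding.** First learn the matrix $A$ of fully observed checks. For each sample $y$, draw $\xi'$ from the law of the noise given its syndrome $Ay$, and set $\tilde x=y+\xi'$. At most $\Delta\gamma n$ checks are missing from $A$, so
$$\mathsf S_A(p_{\rm c})\le\mathsf S_H(p_{\rm c})+\Delta\gamma n\ln2\le\Delta\gamma n+o(n).$$
By Lemma A.3, $\tilde x$ has $O(\gamma n/\epsilon)$ errors on average. Call a sample *good* if $\tilde x$ has at most $\gamma_0n/8$ errors. For small $\gamma$, each sample is independently good with probability at least $1-a/8$. Whp fewer than $aP/4$ samples are bad.

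Let $U\subseteq L$ be the undiscovered bits, and call all other bits *known*. We maintain the invariant that discovered bits have been assigned their true values in all good samples. The learner can then list all dual words of weight at most $2b$ on known bits. In particular it finds the *known checks*, which are those that avoid $U$.

**Recognizing a latent bit.** Following [1], a *shadow* consists of disjoint $b$-sets $B_1,B_2,B_3$ of known bits whose pairwise sums are dual words. Call it *new* if $B_1+B_2$ is not a sum of two known checks.

By Lemma A.1(iii), each pairwise sum is a sum of two checks that share exactly one bit. The six checks involved must cancel in pairs. So there are checks $c_1,c_2,c_3$ and a set $g$ with $c_j=B_j+g$ for each $j$. As the $B_j$ are disjoint, $g$ consists of the bits that lie in at least two of the $c_j$.

There are two cases. If $g$ has three elements, each lying in exactly two checks, then each lies in some $B_j$. All three checks are then known, and the shadow is not new. Otherwise $g=\{i\}$ and $c_j=B_j\cup\{i\}$. By Lemma A.1(iii), such a shadow is new exactly when $i\in U$.

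**Computing its values.** Call a word on the known bits *light* if it satisfies the known checks and has weight at most $\gamma_0n/2$. The learner can compute the union $Q$ of the supports of all light words.

Let $S$ be the union of $U$ and some of these supports. A known check meets every light word evenly, so it cannot be private for $S$. Thus every private check of $S$ meets $S$ in $U$. If $|S|\le\gamma_0n$, Lemma A.1(ii) gives $|S|\le\Delta|U|/2\le\gamma_0n/2$. Adding supports one at a time, we conclude that $|U\cup Q|\le\gamma_0n/2$.

If $U\neq\emptyset$, Lemma A.1(ii) applied to $U\cup Q$ now supplies a new shadow disjoint from $Q$. The learner takes any such shadow and introduces its latent bit $i$. For each sample, it chooses a word $\hat x$ on the known bits that satisfies the known checks and is within distance $\gamma_0n/8$ of $\tilde x$ on the observed bits. If there is none, it chooses arbitrarily. It assigns bit $i$ the value $\sum_{j\in B_1}\hat x_j$.

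In a good sample such a word exists, and it differs from the truth in at most $\gamma_0n/4+\gamma n\le\gamma_0n/2$ places. The difference is light, so it vanishes on $B_1$, and the invariant is preserved. The process stops exactly when $U=\emptyset$, at which point all checks are known. $\square$

### B.2 At any noise level

**Theorem B.2.** Fix $\epsilon,\eta>0$ and $0<s\le1$. Let $\gamma$ be sufficiently small in terms of $\Delta,m$. If $p\le1/2-\epsilon$, then $P_*(n^{1-s})\le\exp(O(n^{s\theta+2\eta}))$.

*Proof.* Let $w(i)$ be the least number of observed bits whose sum equals $x_i$ on all of $\mathcal C$. It is finite because $|L|$ is below the minimum distance. For every check $c\ni i$,
$$w(i)\le\sum_{j\in c\setminus i}w(j). \tag{B.1}$$
For $W\ge1$, put $S_W=\{i:w(i)>W\}\subseteq L$. Fix $\Lambda>1$ and set $\rho=\Lambda^{-1/\theta}$. We claim that
$$|S_{\Lambda W}|\le(bd\Delta+2m)\Lambda^{-1/\theta}|S_W|\quad\text{whenever } m|S_W|\le\gamma(\rho)n. \tag{B.2}$$

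Take the subgraph formed by $S_W$ and its checks, and delete $S_{\Lambda W}$. Consider the components that had an edge to $S_{\Lambda W}$. Call one *pendant* if it is a tree with exactly one such edge. If any other component has $k$ such edges, its excess plus $k$ is at least $k/2$. Applying Lemma A.1(i) to these components together with $S_{\Lambda W}$ gives
$$\#\{\text{pendant components}\}\ge(\Delta-2)|S_{\Lambda W}|-2\rho m|S_W|.$$

Root a pendant component at its edge to $S_{\Lambda W}$. Regard edges to bits outside $S_W$ as leaves. Each check then has $b$ children and each internal bit has $d$. We show by induction that a bit with $\lambda$ leaves below it has $w\le W\lambda^\theta$; for a leaf this holds with $\lambda=1$. By concavity, the children of a check with $\lambda'$ leaves have total $w$ at most
$$Wb(\lambda'/b)^\theta=W(d\lambda')^\theta.$$
Some child check of the given bit has $\lambda'\le\lambda/d$, so (B.1) completes the induction.

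At the root, the same estimate shows that each pendant component has more than $\Lambda^{1/\theta}/d$ leaves. There are at most $b\Delta|S_W|$ leaves in all. This proves (B.2).

First choose $\Lambda$ so that the factor in (B.2) is at most $1/2$, and take $\gamma$ small enough for (B.2) to apply. Next choose a larger $\Lambda$ for which the factor is at most $\Lambda^{-1/(\theta+\eta)}$. After a bounded number of halvings, (B.2) applies with this second value. Hence
$$|S_W|\le C_\eta\, nW^{-1/(\theta+\eta)}.$$

Take $W=n^{s\theta+2\eta}$, so that $\Delta|S_W|<n^{1-s}$. In every check, replace each latent bit by a shortest expression in observed bits. The resulting constraints define $\mathcal C_{\rm obs}$, and all but $\Delta|S_W|$ of them have weight at most $mW$. The TDenseAM of order $mW$ therefore has error less than $n^{1-s}$. Equation (2.1) gives its sample size. $\square$

## C The lower bound

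### C.1 Uncertainty just above the threshold

For the map $f$ in (4.1), the sign of $f''$ is that of
$$(d-1)b(1-\mu)^b-(b-1)[1-(1-\mu)^b].$$
So $f$ is first convex and then concave. It fixes $0$ and $1$, with zero derivative at both. It therefore has exactly one fixed point $\mu_0\in(0,1)$. We have $f(\mu)<\mu$ on $(0,\mu_0)$, while the iterates of any $\mu>\mu_0$ tend to $1$.

**Lemma C.1.** There is $\mu_*\in(\mu_0,1)$, depending only on $\Delta,m$, with the following property. Fix $\kappa>0$. Let $p<1/2$ be bounded away from zero and satisfy $4p(1-p)\le\Delta/m$. Split the sockets of $n'$ bits uniformly into groups of size $m$, with fewer than $m$ left over, and let $\xi$ be independent noise of rate $p$. Whp no word $z$ with even parity on every group satisfies both
$$\kappa n'\le|z|\le\mu_*n'/2\qquad\text{and}\qquad|\xi+z|\le|\xi|+n'^{2/3}.$$

*Proof.* For fixed $z$, Chernoff's bound gives probability at most $[4p(1-p)]^{|z|/2}e^{o(n')}$ for the second condition. Put $g(\nu)=[(1+\nu)^m+(1-\nu)^m]/2$, the generating function for even subsets of a group. Bounding coefficients of powers of $g$, the expected number of such words of weight $\omega n'$ is at most $e^{n'\Psi+o(n')}$, where for any $\nu>0$
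$$\Psi=-d\,h(\omega)+\frac\Delta m\ln g(\nu)-\Delta\omega\ln\nu+\frac\omega2\ln\frac\Delta m.$$
We show that for each $\mu=2\omega\in(0,\mu_0]$, one of two explicit choices of $\nu$ makes $\Psi<0$. Continuity then extends this to some $\mu_*>\mu_0$, uniformly on $\kappa\le\omega\le\mu_*/2$.

Write $u=b\mu$ and $y=1-(1-\mu)^b\ge1-e^{-u}$. Since $f(\mu)\le\mu$, we have $1/\mu\le y^{-d}$. Note also that $-u\ln(1-e^{-u})=\sum_k ue^{-ku}/k$ decreases for $u\ge1$.

We first bound $u$. If $(1-e^{-u_0})^d>u_0/(d+1)$, then $f(u_0/b)>u_0/b$, and so $u<u_0$.

- For $d=4$, take $u_0=1.3$. The left side exceeds $0.28$ and the right side is $0.26$.
- For $d=5$, take $u_0=1.4=0.28d$. The left side exceeds $0.24$ and the right side is below $0.234$.
- For $d\ge6$, take $u_0=0.28d$. The left side exceeds $0.29$ at $d=6$ and increases with $d$, while the right side is below $0.28$.

Thus either $u\le1.3$ or $1.3<u\le0.28d$.

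If $u\le1.3$, choose $\nu^2=\omega/b$. Use $g(\nu)\le\exp[\binom m2\nu^2]$, the bound $h(\omega)\ge\omega\ln(e/\omega)-\omega^2$, and $\mu\le u/5$. These give
$$e^{2\Psi/\omega}\le(d+1)b^d\left(\frac{\mu}{2e}\right)^{d-1}e^{d\mu}\le2e(d+1)\left(\frac{ue^{\mu}}{2ey}\right)^d\le2e(d+1)(0.43)^d<1.$$

If $1.3<u\le0.28d$, choose $\nu=\omega/(1-\omega)$. Then $\Psi\le h(\omega)+\frac\Delta m\ln\frac{1+(1-\mu)^m}{2}$. Using $h(\omega)\le\omega\ln(e/\omega)$ and $\Delta/m\ge d/b$, we obtain
$$\frac{2b}{d}\Psi\le\frac ud\ln(2e)-u\ln y+2\ln\left(1-\frac y2\right)\le0.475+0.414-0.904<0.\qquad\square$$

### C.2 Random checks remove entropy deficits

**Definition C.2.** A random vector $Z\in\mathbb F_2^t$ is *$(D,\delta)$-flat given $\mathcal I$* if $2^t\,\mathbb P(Z\mid\mathcal I)\le e^D$ with probability at least $1-\delta$.

Revealing coordinates costs little. For any $\tau>0$,
$$(Z_1,Z_2)\text{ is }(D,\delta)\text{-flat given }\mathcal I\ \Longrightarrow\ Z_1\text{ is }(D+\tau,\delta+e^{-\tau})\text{-flat given }(Z_2,\mathcal I). \tag{C.1}$$
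Indeed, if $Z_2$ has $t_2$ coordinates, the event $2^{t_2}\mathbb P(Z_2\mid\mathcal I)<e^{-\tau}$ has probability at most $e^{-\tau}$.

Densities, norms and Fourier coefficients below refer to the uniform measure. We use the Bonami hypercontractive inequality [14]: for $0\le\rho\le1$, every real function $\varphi$ on the cube satisfies $\sum_S\rho^{|S|}\hat\varphi(S)^2\le\|\varphi\|_{1+\rho}^2$.

**Lemma C.3.** Let $Z\in\mathbb F_2^{2t}$ be $(D,\delta)$-flat given $\mathcal I$. Arrange its coordinates into $t$ labelled pairs by an independent uniform bijection. Let $Z'\in\mathbb F_2^t$ list the sums of the pairs, and let $g$ be its density given $\mathcal I$ and the bijection.

(i) If $1\le D\le t/3$ and $\tau>0$, then $Z'$ is $(2D\sqrt{D/t}+\tau+2,\ 2\delta+2e^{-\tau})$-flat given $\mathcal I$ and the bijection.

(ii) For any $W>0$ we can write $g=g_1+g_2$, where $\hat g_1(S)=0$ whenever $W\le|S|\le t-W$, and
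$$\mathbb E\|g_2\|_1\le\delta+(e^D2^{-W})^{1/2}.$$

*Proof.* Let $\varphi$ be the conditional density of $Z$, replaced by zero wherever it exceeds $e^D$. Let $\psi$ be its image under summing pairs. Then $g\ge\psi$ and $\mathbb E\|g-\psi\|_1\le\delta$.

Put $F_k=\sum_{|S|=2k}\hat\varphi(S)^2$, so that $\sum_kF_k\le\|\varphi\|_2^2\le e^D$. The union of $k$ given pairs is a uniform $2k$-set. Averaging over the bijection therefore gives
$$\mathbb E\sum_{|S|=k}\hat\psi(S)^2=\binom tk\binom{2t}{2k}^{-1}F_k\le\binom tk^{-1}F_k. \tag{C.2}$$
For $W\le k\le t-W$ we have $\binom tk\ge2^W$. Taking $g_2$ to be $g-\psi$ plus these Fourier levels of $\psi$ proves (ii).

For (i), the levels $D\le k\le t-D$ have $\binom tk\ge e^D$, so together they contribute at most $1$ in (C.2). Set $\rho=\sqrt{D/t}$. The levels $k<D$ contribute at most
$$\sum_k\rho^{2k}F_k\le\|\varphi\|_{1+\rho}^2\le e^{2\rho D}.$$
The levels $k>t-D$ obey the same bound, as one sees by multiplying $\varphi$ by the character of all coordinates. Hence $\mathbb E\|\psi\|_2^2\le3e^{2\rho D}$.

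Finally, $g\,\mathbb 1[g>2\lambda]\le2\psi^2/\lambda+2(g-\psi)$ pointwise. Take $\lambda=3e^{2\rho D+\tau}$ and average. $\square$

### C.3 How many samples are needed?

**Theorem C.4.** Fix $\epsilon,\gamma>0$, $0<s\le1$ and $0<\eta<s\theta$. If $p_{\rm c}+\epsilon\le p\le1/2$, then $P_*(n^{1-s})\ge\exp(n^{s\theta-\eta})$ for all large $n$.

*Proof.* A learner can add noise to its own data, so we may take $p=p_{\rm c}+\epsilon$ with $\epsilon$ small. By Lemma A.4 and strictness in (A.1), we then have $4p(1-p)\le\Delta/m$. We work in the configuration model until the last line.

Choose constants in the following order. Fix $\mu_1\in(\mu_0,\mu_*)$ and put $\alpha_0=[12(2bd)^{3/2}]^{-4}$. Choose $r\ge1$ so that the iterate $f^r(\mu_1)$ is at least $1-\alpha_0/2$. Choose an integer $K>\max\{r,3/\eta\}$, and finally a sufficiently small $\beta>0$. Set
$$\tau=n^{s\theta-2/K},\qquad \ell=\lceil10\ln\ln n\rceil,\qquad k_0=\lceil n^{1-s}\ln n\rceil.$$

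**Step 1: the latent set.** Let $V_0$ be the first $k_0$ checks, and let $V_j$ be the vertices at distance $j$ from $V_0$. We picture larger $j$ as lower down. The number $t_j$ of edges between $V_{j-1}$ and $V_j$ is at most $\bar t_j$, where $\bar t_1=mk_0$ and $\bar t_{j+1}/\bar t_j$ is $d$ for odd $j$ and $b$ for even $j$.

Let $J$ be the largest even number with $\bar t_{J+1}\le\beta n$. Then $(bd)^{J/2}=n^{s-o(1)}$. The adversary chooses
$$L=V_1\cup V_3\cup\dots\cup V_{J-1},\qquad |L|\le\beta n\le\min\{\gamma,\gamma_0\}n.$$

Call the vertices outside $V_0,\dots,V_J$ *exterior*, and count them as lying below layer $J$. Call the downward sockets of $V_J$ *probes*; each is matched to an exterior bit. Condition on the layers up to $J$ and on which of their sockets point upward. The matchings between consecutive layers, and the remaining *exterior matching*, are then independent and uniform.

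**Step 2: discarding cycles.** A *defect* is a vertex with more than one upward edge. Call the positive layers among $J-2K,J-4K,\dots$ *tolerant*. We define *live* vertices from the bottom up. Every non-defect in $V_J$ is live. In layers $1,\dots,J-1$, a non-defect is live if all its downward edges lead to live vertices, with one exception allowed in tolerant layers. All other vertices in these layers are *dead*. Let $A_j$ be the live part of $V_j$.

Let $X_j$ and $N_j$ count the upward edges of the defects and of the dead vertices in $V_j$, respectively. Put $\phi_j=(\bar t_j/n)^{1/4}$, so that $\sum_{j\le J}\phi_j=O(\beta^{1/4})$. When the edges into $V_j$ are exposed in order, each hits a previously hit vertex with probability at most $m\bar t_j/n$. So $\mathbb EX_j\le2m\phi_j^4\bar t_j$. By Markov's inequality, except with probability $O(\sqrt\beta)$, we have $X_j\le\phi_j^2\bar t_j$ for every $j\le J$. It follows that $t_j\ge\frac78\bar t_j$.

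We always have $N_J=X_J$ and $N_j\le X_j+N_{j+1}$. Suppose $j$ is tolerant and $N_{j+2K}\le\phi_{j+2K}\bar t_{j+2K}$. Then $N_{j+1}=O_K(\phi_j\bar t_j)$. Averaging over the matching between layers $j$ and $j+1$ gives
$$\mathbb EN_j\le X_j+\bar t_jb^2(N_{j+1}/t_{j+1})^2=O_K(\phi_j^2\bar t_j).$$
Thus $N_j\le\phi_j\bar t_j$ except with probability $O_K(\phi_j)$. By induction, except with total probability $O_K(\beta^{1/4})$, every layer has $N_j=O_K(\phi_j\bar t_j)\le\bar t_j/(8m)$. We assume this from now on. In particular $\frac34\bar t_j\le|A_j|\le\bar t_j$.

**Step 3: the remaining randomness.** Call a check of $V_0$ *free* if all its bits are live. There are $k\ge\frac78k_0$ free checks. They define a partition $\Pi$ of a set $F$ of $km$ live bits.

Put $j_0=J-2r$ and $j_1=j_0-2\ell$. For each live check in layers $j_1,j_1+2,\dots,j_0-2$, select its first two downward sockets that lead to live bits. Call those bits *selected*.

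We leave three things random: the partition $\Pi$, the exterior matching, and the $\ell$ bijections between the selected sockets and the selected bits of each layer. We condition on everything else, which we call the *skeleton*. Changing the three random objects does not affect which vertices are live, free or selected. Given the skeleton, they are therefore independent and uniform.

Let $\xi$ have independent coordinates, of rate $p$ on observed bits and uniform on $L$. A sample padded with random bits on $L$ has the law of $x+\xi$, with $x$ uniform in $\mathcal C$.

For a fixed graph, the exterior noise has entropy at least $\mathsf S_H(p)-|L|\ln2$ given the syndromes of the exterior checks. By Lemma A.4 we may discard skeletons of total probability $o(1)$ so that, given each remaining skeleton, this entropy is whp at least $(c_0-\beta)n$.

For a check $c$ in layers $2,\dots,J$, let $\zeta_c$ be the sum of $\xi$ over its downward edges. We will construct side information $\mathcal I_j$, for $j=j_0,j_0-2,\dots,j_1$, with two properties:

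1. $\mathcal I_j$ determines the wiring below layer $j$, the syndromes $(H\xi)_c$ of all checks below layer $j$, and $\zeta_c$ for all dead $c\in V_j$.
2. $\mathcal I_j$ is a function of the wiring and the noise below layer $j$.

Let $\mathcal I_{j_0}$ consist exactly of the data in property 1.

**Step 4: the first few layers.**

**Lemma C.5.** The vector $\zeta_{A_{j_0}}$ is $(\alpha_0|A_{j_0}|,e^{-\tau})$-flat given $\mathcal I_{j_0}$.

*Proof.* Since $|A_{j_0}|=\Theta(n)$, Lemma A.2 reduces the claim to
$$\mathsf S(\zeta_{A_{j_0}}\mid\mathcal I_{j_0})\ge(1-\alpha_0/2-o(1))|A_{j_0}|\ln2. \tag{C.3}$$
Because $r<K$, the descendants of each $v\in A_{j_0}$ form a complete tree $\mathcal T_v$ ending in $q=b(bd)^r$ probes. These trees are disjoint. Reserve $m$ of them, and drop their root variables and their syndromes. This changes the entropy in (C.3) by $O(1)$. By the chain rule, it suffices to bound the entropy of each remaining $\zeta_v$ given all the other retained data.

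*Closing the exterior code.* Fix $v$. Put each probe of $\mathcal T_v$ in its own group with $m-1$ reserved probes. Call these groups, and the exterior checks, *open*. Split all other probes into *closed* groups of size $m$, leaving over fewer than $m$ probes, all of them reserved. Reveal the parity of $\xi$ on each open group, and the value of $\xi$ at every socket of each closed group. Call this information $\mathcal J$.

The retained data are functions of the wiring, of $\mathcal J$, of the syndromes of the non-root checks of $\mathcal T_v$, and of independent latent noise outside $\mathcal T_v$. Let $\Phi(\mathcal L)$ be the entropy of $\zeta_v$ given those tree syndromes when the $q$ probe values have joint law $\mathcal L$. This is a fixed continuous function on a simplex. The entropy we need is at least the mean of $\Phi$ at the posterior law of the probe values given $\mathcal J$.

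The posterior law of the exterior noise does not depend on the labels of the open groups or of their sockets. Forget those labels. The probes of $\mathcal T_v$ then read uniform sockets of $q$ distinct uniform open groups. Up to total variation $O(1/n)$, they read $q$ independent bits drawn from $\pi$, the law of the bit at a uniform open socket.

*Decoupling the probes.* Draw $i_1,i_2,\dots$ independently from $\pi$. Given these indices and the unlabelled graph, put
$$h_l=\mathsf S(\xi_{i_{l+1}}\mid\xi_{i_1},\dots,\xi_{i_l},\mathcal J),$$
averaged over both. This sequence is nonincreasing and bounded, so some $T\le\sqrt n$ has $h_T-h_{T+q}=O(n^{-1/2})$. Add $\xi_{i_1},\dots,\xi_{i_T}$ to $\mathcal J$, which can only lower the entropy we are bounding. The mean relative entropy between the joint posterior of the next $q$ bits and the product of its marginals is $\sum_{l<q}(h_T-h_{T+l})=o(1)$. By Pinsker's inequality and continuity of $\Phi$, we may replace the joint posterior by that product.

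*The probes are uncertain.* Let $n'=n-|L|$. Draw a second copy $\xi'$ of the exterior noise given $\mathcal J$, and put $z=\xi+\xi'$ on the exterior. Then $z$ has even parity on all groups, and whp the two noise vectors have weights within $n'^{2/3}$ of each other.

The information $\mathcal J$ adds at most $\beta n+\sqrt n$ bits to the exterior syndromes. For small $\beta$, Lemma A.2 therefore gives $\mathbb P(\xi'\mid\mathcal J)\le e^{-c_0n/2}$ whp. Choose a small $\kappa>0$ with $h(\kappa)<c_0/2$. Counting the words in a Hamming ball shows that whp $|z|\ge\kappa n'$. Lemma C.1 improves this to $|z|\ge\mu_*n'/2$ whp.

Since $z$ vanishes on closed groups, all but fewer than $m$ sockets of its support are open. Thus whp $\pi(\operatorname{supp}z)\ge\mu_*/2-o(1)$. The mmse of a bit drawn from $\pi$ is $2\,\mathbb E[\pi(\operatorname{supp}z)\mid\mathcal J]$, so whp it is at least $\mu_1$.

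*Moving up the tree.* Given $\mathcal J$, the leaves are now independent bits with independent, identically distributed known biases. Biases multiply under addition, so a sum of $b$ such bits with mmse $\mu$ has mmse $1-(1-\mu)^b$.

A uniform latent bit $\xi_i$ is seen through the $d$ syndromes $\xi_i+\zeta_c$. Let $r_c$ be the conditional bias of $\zeta_c$, and let $Q_0,Q_1$ be the laws of these syndromes for the two values of $\xi_i$. By Cauchy–Schwarz, the mmse of $\xi_i$ is
$$\sum\frac{2Q_0Q_1}{Q_0+Q_1}\ge\Big(\sum\sqrt{Q_0Q_1}\Big)^2=\prod_c(1-r_c^2).$$
So each layer of bits turns mmse $\mu$ into at least $f(\mu)$. The mmse of $\zeta_v$ is at least $f^r(\mu_1)\ge1-\alpha_0/2$. Now (A.1) gives (C.3). $\square$

**Step 5: shrinking the deficit.** For $0\le i\le\ell$, write $n_i=|A_{j_0-2i}|$. Then $n_i=n^{1-o(1)}$ and $n_i/(2bd)\le n_{i+1}\le n_i$. We claim that for $j=j_0-2i$, the vector $\zeta_{A_j}$ is $(D_i,6^ie^{-\tau})$-flat given $\mathcal I_j$, where
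$$D_i=\max\{4\tau,\ \alpha_0^{(5/4)^i}n_i\}.$$
Lemma C.5 is the case $i=0$.

For the inductive step, let $Z$ be the noise on the selected bits of $V_{j-1}$. Reveal the noise on all other bits of that layer. Given this and $\mathcal I_j$, the vector $(Z,(H\xi)_{A_j})$ is an invertible affine image of $(Z,\zeta_{A_j})$. It is equally flat, since $Z$ is uniform and independent. Now reveal $(H\xi)_{A_j}$. By (C.1), $Z$ is $(2D_i,2\cdot6^ie^{-\tau})$-flat.

Finally reveal the bijection above the selected bits. The information accumulated so far is $\mathcal I_{j-2}$, and property 2 is clear. Property 1 holds because no dead check in $V_j$ or $V_{j-2}$ is adjacent to a selected bit of $V_{j-1}$.

Up to a known translation, $\zeta_{A_{j-2}}$ consists of the sums of random pairs of coordinates of $Z$. Put $\alpha=D_i/n_i\le\alpha_0$. Then $2D_i\le n_{i+1}/3$, so Lemma C.3(i) applies. It gives failure probability at most $6^{i+1}e^{-\tau}$ and deficit at most
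$$\max\{4\tau,\ 12D_i^{3/2}n_{i+1}^{-1/2}\}\le\max\{4\tau,\ \alpha^{5/4}n_{i+1}\}\le D_{i+1}.$$
This proves the claim.

In the last step $D_{\ell-1}=4\tau$. There we also apply Lemma C.3(ii), with
$$W=b^{j_1/2-1}(1-1/b)^{J/(2K)}\ge n^{s\theta-1/K-o(1)}\gg\tau.$$
The density of $\zeta_{A_{j_1}}$ given $\mathcal I_{j_1}$ thus splits as $g_1+g_2$, where
$$\hat g_1(S)=0\ \text{ if }\ W\le|S|\le|A_{j_1}|-W,\qquad\mathbb E\|g_2\|_1\le e^{-\tau/2}. \tag{C.4}$$

**Step 6: the free checks are invisible.** Let $H_0$ be $H$ without the free checks. Let $\operatorname{tv}(H_0)$ be the largest total variation distance between $(H_0\xi,\xi_F)$ and $(H_0\xi,\xi_F+v)$, over all $v\in\mathbb F_2^F$ of even weight. We show that
$$\mathbb E\operatorname{tv}(H_0)\le e^{-\tau/2}. \tag{C.5}$$

Condition on $\mathcal I_{j_1}$, which fixes the syndromes below layer $j_1$. The other syndromes of $H_0$, together with $\xi_F$, form an affine function of $\zeta_{A_{j_1}}$ and of the independent uniform noise in layers $1,3,\dots,j_1-1$. Consider the signed measure obtained by using $g_1$ as the density of $\zeta_{A_{j_1}}$.

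A Fourier coefficient of this measure is indexed by a set $R$ of checks and a set $S\subseteq F$. It vanishes unless $R$ and $S$ together cover every bit in those layers an even number of times. When they do, it equals $\pm\hat g_1(R\cap A_{j_1})$. We claim that it then also vanishes unless $S\in\{\emptyset,F\}$.

Suppose $\emptyset\ne S\ne F$. Call a bit of $F$ *active* if it lies in $S$. Call a lower live bit active if the check above it lies in $R$. An active bit has an odd number of its $d$ downward checks in $R$, so it has at least one. That check is live, and all its live children are active. It has $b$ live children, or at least $b-1$ in a tolerant layer. Live vertices have a single upward edge, so these branches never merge. Starting from a bit of $S$, we find at least $W$ active live bits in layer $j_1-1$. Hence $|R\cap A_{j_1}|\ge W$.

If $d$ is even, each of these bits also has a downward check outside $R$. If $d$ is odd, every inactive live bit has a downward check outside $R$, and we repeat the argument starting from a bit of $F\setminus S$. In both cases $|A_{j_1}\setminus R|\ge W$. The claim now follows from (C.4).

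The signed measure is therefore invariant under every even shift $v$. The total variation distance is at most $\|g_2\|_1$, simultaneously for all $v$. Averaging gives (C.5).

**Step 7: every learner fails.** By (C.5), whp $\operatorname{tv}(H_0)\le e^{-\tau/3}$. Each bit lies in at most one free check, so Lemma A.1(ii) shows that whp no nonzero word of $\ker H_0$ is supported on $L$. Fix a skeleton and an $H_0$ with both properties. The partition $\Pi$ is still uniform, and
$$\mathcal C=\{x\in\ker H_0:x_F\in\mathcal B_\Pi\},$$
where $\mathcal B_\Pi$ is the space of words with even parity on every block of $\Pi$.

Let $x_0$ be uniform in the kernel of the map $x\mapsto(H_0x,x_F)$. The laws of a padded sample and of $x_0+\xi$ are both invariant under that kernel. Their distance therefore equals the distance between their images, which is at most $\operatorname{tv}(H_0)$. If $P\le e^{\tau/4}$, the whole data set is within $o(1)$ in total variation of a law that does not depend on $\Pi$.

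It remains to show that the target depends strongly on $\Pi$. Since $\operatorname{tv}(H_0)<1$, every even $v$ equals $x_F$ for some $x\in\ker H_0$; otherwise the two laws in Step 6 would have disjoint supports. Also, restriction to the observed bits is injective on $\ker H_0$. Hence
$$\operatorname{dist}(\mathcal C_{\rm obs}(\Pi),\mathcal C_{\rm obs}(\Pi'))=\operatorname{dist}(\mathcal B_\Pi,\mathcal B_{\Pi'})=2(k-k'),$$
where $k'$ is the number of classes in the finest common coarsening of $\Pi$ and $\Pi'$. If the partitions share no block, then $k'\le k/2$, and the distance is at least $k>2n^{1-s}$.

Two independent partitions share a block with probability at most $k^2/\binom{km}{m}=o(1)$. By the triangle inequality, any fixed output succeeds for both with probability $o(1)$. By independence, it succeeds for one with probability $o(1)$.

Any learner using $P\le e^{\tau/4}$ samples therefore succeeds with probability $O_K(\beta^{1/4})+o(1)$. Conditioning on no repeated edges multiplies this by a constant, and for small $\beta$ the result is below $1/2$. Since $\tau/4\ge n^{s\theta-\eta}$ for large $n$, the theorem follows. $\square$
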